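\documentclass[11pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{^{\top}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\res}{res}
\newcommand{\Proof}{\noindent\emph{Proof.} }
\newcommand{\QED}{\emph{QED}\par\medskip}
\newcommand{\biblioitem}{\par\vskip 1ex\noindent\hangindent=2em\hangafter=1 }
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{On closed forms for the mode of skew-normal\\ and skew $t$ distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The canonical form reduces the mode of a $d$-dimensional skew $t$ distribution with $\nu$ degrees of freedom to the root of a scalar equation, which is then solved numerically. For fixed $\nu$ and $d$, it is determined when this last step can be replaced by a formula in the shape parameter. A formula built from radicals, exponentials and indefinite integrals exists if and only if $\nu+d$ is $2$, $4$ or $6$, and then radicals suffice. For the other even values of $\nu+d$ the mode is algebraic, and is governed by a polynomial with full symmetric Galois group. When $\nu+d$ is not an even integer, and for the skew-normal distribution, no finite formula exists even if one also admits solutions of linear differential equations, the Lambert function, quantile functions of Pearson distributions with fixed parameters, and the mode functions belonging to all other values of $\nu+d$.
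\end{abstract}

\vspace{2ex}
\noindent\emph{Key-words:} canonical form, closed form, differential algebra, Galois group, mode, quantile function, skew-normal distribution, skew $t$ distribution.

\section{Introduction}

The skew-normal distribution of Azzalini and Dalla Valle (1996) and the skew $t$ distribution of Branco and Dey (2001) and Azzalini and Capitanio (2003) are standard models for asymmetric multivariate data. Their moments are explicit, but their mode has to be computed. By means of a canonical form, Capitanio (2012) showed that the mode is unique and lies on a known half-line. Its position there solves one scalar equation, in which the scale matrix and the shape vector enter through a single number $\alpha_*$. That paper also asserts, without proof, that no closed form is available. The reduction, followed by a numerical search, is the method used in the R package \texttt{sn}; see also Azzalini and Capitanio (2014).

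The present paper establishes how much further the reduction can be carried. Fix the dimension $d$ and the degrees of freedom $\nu$, and regard the position of the mode as a function of $\alpha_*$. Put $m=\nu+d$, with $m=\infty$ for the skew-normal distribution. There are three cases.
\begin{itemize}
\item[(i)] If $m$ is $2$, $4$ or $6$, the mode is given by radicals. This covers, for instance, the scalar distribution with $3$ or $5$ degrees of freedom and the bivariate one with $4$.
\item[(ii)] If $m=8,10,12,\ldots$, the mode is an algebraic function, but it cannot be written in terms of radicals, exponentials and indefinite integrals.
\item[(iii)] For every other $m$, including $m=\infty$, the mode cannot be written in finite terms even if two more operations are allowed: solving linear differential equations of any order, and inverting functions $F$ such that $F''/F'$ is rational. This remains true if the mode functions for all other values of $m$ may be used as well.
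\end{itemize}
The operations in (iii) supply hypergeometric and Bessel functions, the Lambert function, and the distribution and quantile functions of the normal, $t$, gamma and beta laws, all with fixed parameters and nested to any depth. The last part of (iii) shows that the scalar equations of Capitanio (2012) cannot be reduced to one another by these means: each such $m$ defines a new function.

The case $\nu=d=1$ is the skew-Cauchy distribution studied by Behboodian \emph{et al.} (2006), and no novelty is claimed for it. The formulae for $m=4$ and $m=6$ and the statements (ii) and (iii) appear to be new. Even degrees of freedom are known to lead to polynomial equations for the quantiles of the symmetric $t$ distribution (Shaw, 2006), and Gaunt and Merkle (2021) list cases in which a generalized hyperbolic mode is explicit. Impossibility results for other implicitly defined functions include those of Rosenlicht (1969) and Bronstein \emph{et al.} (2008) for the Lambert function, Gerhold (2013) for implied volatility, and Kanel-Belov \emph{et al.} (2019) for the equation $\tan x-x=a$. These exclude elementary, Liouvillian or $D$-finite expressions, and do not deal with formulae containing quantile functions. To handle those, we adapt to a non-autonomous equation the technique of differential forms which goes back to Ax (1971) and Rosenlicht (1974), and which Hrushovski and Itai (2003) and Noordman \emph{et al.} (2022) developed for autonomous equations.

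Section~\ref{s:mode} sets up the problem, and Section~\ref{s:even} proves (i) and (ii). Section~\ref{s:ode} studies a differential equation satisfied by the mode, from which (iii) is deduced in Section~\ref{s:main}.

\section{The mode equation and the notion of closed form}\label{s:mode}

\subsection{The mode as a function of one variable}

Let $t_m$ and $T_m$ denote the scalar Student density and distribution function with $m$ degrees of freedom, with $t_\infty=\phi$ and $T_\infty=\Phi$. Let $\Omega=\omega\bar\Omega\omega$ be a positive definite matrix, where $\omega$ is positive diagonal and $\bar\Omega$ is a correlation matrix. For $\nu>0$ and $m=\nu+d$, the $ST_d(\xi,\Omega,\alpha,\nu)$ density at $y\in\mathbb{R}^d$ is proportional to
\[
\Big(1+\frac{Q_y}{\nu}\Big)^{-m/2}\,
T_m\Big\{\alpha\T\omega^{-1}(y-\xi)\Big(\frac{m}{\nu+Q_y}\Big)^{1/2}\Big\},
\qquad Q_y=(y-\xi)\T\Omega^{-1}(y-\xi).
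\]
The skew-normal density is the limit as $\nu\to\infty$. Put $\alpha_*=(\alpha\T\bar\Omega\alpha)^{1/2}$ and suppose $\alpha_*>0$. By Capitanio (2012, Propositions 7 and 8), the unique mode is $\xi+(y_0/\alpha_*)\,\omega\bar\Omega\alpha$, where $y_0>0$ solves
\[
y_0\,m^{1/2}\,T_m(w)=\nu\alpha_*(\nu+y_0^2)^{-1/2}\,t_m(w),
\qquad w=\alpha_*y_0\{m/(\nu+y_0^2)\}^{1/2}.
\]
In the skew-normal case the equation is $y_0\Phi(w)=\alpha_*\phi(w)$ with $w=\alpha_*y_0$.

Write $a=\alpha_*^2$ and $\varepsilon=1/m\in[0,1)$. Multiplying the two equations by $\alpha_*(\nu+y_0^2)^{-1/2}$ and by $\alpha_*$, respectively, brings both to the form
\begin{equation}\label{f:A}
a=A_m(w),\qquad A_m(w)=\frac{w\,T_m(w)}{t_m(w)}+\varepsilon w^2 .
\end{equation}
The function $A_m$ is analytic on the real line, and it maps $(0,\infty)$ onto itself with positive derivative.

\begin{definition}
For $m\in(1,\infty]$, the mode function of index $m$ is $v_m(a)=w^2$, where $a>0$ and $w$ is the positive root of \eqref{f:A}.
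\end{definition}

We have
\begin{equation}\label{f:y0}
y_0^2=\frac{\nu\,v_m}{ma-v_m}\quad(m<\infty),\qquad
y_0^2=\frac{v_\infty}{a}\quad(m=\infty),
\end{equation}
so a formula for $y_0$ gives one for $v_m$ and conversely. Since the logarithmic derivative of $t_m$ is $-(1+\varepsilon)w/(1+\varepsilon w^2)$, differentiation gives, for all real $w$,
\begin{equation}\label{f:Aode}
w(1+\varepsilon w^2)\frac{\dd A_m}{\dd w}=A_m+w^2\{(1+2\varepsilon)A_m+1+\varepsilon\}.
\end{equation}
Hence $v=v_m(a)$, and every analytic continuation of it, satisfies
\begin{equation}\label{f:ode}
v'=\frac1G,\qquad G=\frac{a+bv}{2v(1+\varepsilon v)},\qquad b=(1+2\varepsilon)a+1+\varepsilon ,
\end{equation}
where the prime denotes $\dd/\dd a$. For later use, note that
\begin{equation}\label{f:r}
G=\frac12+\varepsilon-(a-\varepsilon v)\,r,\qquad
r=-\frac1{2v}-\frac{1+\varepsilon}{2(1+\varepsilon v)} ,
\end{equation}
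and that $r$ is the logarithmic derivative of $t_m(\sqrt v)/\sqrt v$ with respect to $v$.

\subsection{Closed forms}

As is usual since Liouville, a finite formula is described by a chain of fields.

\begin{definition}\label{d:chain}
A chain is a finite sequence $\C(a)=K_0\subset K_1\subset\dots\subset K_N$ of fields of meromorphic functions on a disc, where $K_{j+1}$ is generated over $K_j$ by one function $f$ and its derivatives. The following types of step are considered.
\begin{description}
\item[\normalfont(Rad)] Some positive integer power of $f$ is in $K_j$.
\item[\normalfont(Exp)] Either $f'$ or $f'/f$ is in $K_j$.
\item[\normalfont(Lin)] $f$ solves a non-trivial homogeneous linear differential equation with coefficients in $K_j$.
\item[\normalfont(Inv)] $F(f)\in K_j$, where $F$ is a non-constant analytic function such that $F''/F'$ is a rational function with complex coefficients.
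\item[\normalfont(Mod$_n$)] $f=v_n(g)$, where $g\in K_j$ and $v_n$ stands for any analytic continuation of the mode function of index $n$.
\end{description}
A function is expressible by certain types of step if one of its analytic continuations belongs to the last field of a chain which uses only those types.
\end{definition}

Steps (Rad) and (Exp) give radicals, exponentials, logarithms and indefinite integrals. They therefore give $\Phi$, $T_m$ and Owen's $T$ function, evaluated at arguments already constructed. Both are special cases of (Lin), as is the adjunction of any function algebraic over $K_j$. Step (Inv) gives the quantile function of every Pearson or generalized inverse Gaussian distribution and, with $F(x)=xe^x$, the Lambert function.

All complex constants are available, so a formula may depend on $\nu$ and $d$ in any way, and it need only be valid on a small interval of values of $a$. On the other hand, the definition does not provide for infinite series or general definite integrals depending on $a$. Nor does it say anything about the numerical value of the mode at one given $a$.

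\section{The skew $t$ distribution when $\nu+d$ is even}\label{s:even}

In this section $m=2k$, where $k$ is a positive integer.

\begin{proposition}\label{p:poly}
If $\nu+d=2k$, then
\begin{equation}\label{f:yz}
y_0=\frac{\nu^{1/2}(z-1)}{\{4az-(z-1)^2\}^{1/2}},
\end{equation}
where $z$ is the unique root in $(1,\infty)$ of the equation $B_k(z)=1+a$, and $B_k$ is the polynomial of degree $k+1$
\[
B_k(z)=\frac{(1+z)^2}{2k\binom{2k}{k}}\sum_{j=1}^k j\binom{2k}{k+j}z^{j-1}.
\]
In particular $v_{2k}$ is algebraic, and it is expressible by \textup{(Rad)} when $k\le3$.
\end{proposition}

\Proof The substitution $w=m^{1/2}(z-1)/(2z^{1/2})$ is an increasing analytic bijection from $(0,\infty)$ to the real line. It turns \eqref{f:Aode} into the following equation for $B=1+A_m$:
\begin{equation}\label{f:Bode}
2z(z^2-1)\frac{\dd B}{\dd z}=\ell(z)B-(z+1)^2,\qquad \ell(z)=4z+(m+2)(z-1)^2 .
\end{equation}
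A polynomial $(1+z)^2\sum_{j\ge1}q_jz^{j-1}$ solves \eqref{f:Bode} if, with $q_0=0$,
\[
(k+1)q_1=\tfrac12,\qquad (k+j+1)q_{j+1}+(k-j+1)q_{j-1}=2(k-1)q_j\quad(j\ge1).
\]
For the coefficients in $B_k$, the first relation follows from $(k+1)\binom{2k}{k+1}=k\binom{2k}{k}$. The second reduces to $(j+1)(k-j)+(j-1)(k+j)=2(k-1)j$.

On $w<0$, the difference $1+A_m-B_k$ therefore solves the homogeneous equation, so it is a constant multiple of $w/t_m(w)$. As $w\to-\infty$, this last function grows like $|w|^{m+2}$, whereas $A_m=O(w^2)$ and $B_k$ is bounded. The constant is thus zero, and by analyticity $1+A_m=B_k$ for all $z>0$. Now \eqref{f:yz} follows from \eqref{f:A} and \eqref{f:y0}. For $k\le 3$ the equation has degree at most four. \QED

For $\nu+d=2$, $4$ and $6$ the equations are, respectively,
\[
\frac{(1+z)^2}{4}=1+a,\qquad \frac{(1+z)^2(2+z)}{12}=1+a,\qquad
\frac{(1+z)^2(5+4z+z^2)}{40}=1+a .
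\]
The third is solved by Ferrari's formula, and the root of the second is
\[
z=\tfrac13(\kappa+\kappa^{-1}-4),\qquad \kappa=\big(c+\sqrt{c^2-1}\big)^{1/3},\qquad c=161+162\,\alpha_*^2 .
\]
For example, if $d=1$, $\nu=3$ and $\alpha_*^2=2$, then $z=2$ and $y_0=1/\sqrt5$. The next result shows that there are no further even cases of this kind. It uses the classical argument for Morse polynomials; see Serre (1992, Section 4.4).

\begin{proposition}\label{p:galois}
The Galois group of $B_k(z)-1-a$ over $\C(a)$ is the symmetric group on $k+1$ letters. For $k\ge4$, the function $v_{2k}$ is not expressible by \textup{(Rad)} and \textup{(Exp)}.
\end{proposition}

\Proof Let $c$ be a critical value of $B_k$, and put $q(z)=c\,\ell(z)-(z+1)^2$. This polynomial is not zero, because $\ell(-1)\ne0$. It has degree at most two and satisfies $z^2q(1/z)=q(z)$. Hence two distinct roots of $q$ are reciprocal, and a double root is $\pm1$. By \eqref{f:Bode},
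\[
q=2z(z^2-1)\frac{\dd B_k}{\dd z}-\ell\,(B_k-c),
\]
so every critical point $\zeta$ with value $c$ is a root of $q$. If the second derivative of $B_k$ also vanished at $\zeta$, then $\zeta$ would be a double root, so $\zeta=\pm1$. The factor $z^2-1$ would then make it a triple root, which is impossible. Moreover, two distinct critical points with value $c$ would be $\zeta$ and $1/\zeta$, with $\zeta\ne0,\pm1$. This is excluded by the identity
\[
B_k(z)-B_k(1/z)=\frac{(1+z)^2}{2k\binom{2k}{k}}\,\frac{\dd}{\dd z}\frac{(1+z)^{2k}}{z^k}
=\frac{(z-1)(1+z)^{2k+1}}{2\binom{2k}{k}z^{k+1}} .
\]
The monodromy around each finite critical value is therefore a transposition. These transpositions generate the Galois group, which is transitive because the polynomial is irreducible. A transitive group generated by transpositions is the full symmetric group.

Now let $k\ge4$, and consider a step $K_{j+1}=K_j(f)$ of type (Rad) or (Exp). If $f$ is transcendental over $K_j$, the Galois group does not change. Suppose that $f$ is algebraic over $K_j$. If $f'\in K_j$, then $f$ differs by a constant from the mean of its conjugates, so $f\in K_j$. If $f'/f\in K_j$, then a power of $f$ is a constant multiple of its norm. Every algebraic step is thus a cyclic extension, and it replaces the Galois group by a normal subgroup with cyclic quotient. The alternating group on $k+1\ge5$ letters is perfect, so it is contained in the Galois group over every $K_j$. Hence no $K_j$ contains a root $z$. Since $z$ is obtained from $v_{2k}$ by solving a quadratic equation, the result follows. \QED

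\section{The differential equation of the mode}\label{s:ode}

From now on $m\in(1,\infty]$ is not an even integer. Throughout this section, $K$ is an algebraically closed differential field which contains $\C$ among its constants and an element $a$ with $a'=1$. The element $v$ belongs to a differential extension of $K$, satisfies \eqref{f:ode}, and is transcendental over $K$. One may think of $K$ as containing all that has been computed at some stage of a formula.

The zero of $G$ is denoted by $v_0=-a/b$. It is a non-constant element of $K$, so it differs from $0$ and $-m$. A bar over a field denotes algebraic closure.

\subsection{Forms and exponents}

By a \emph{form} we mean a K\"ahler differential over $K$. Elements are algebraically independent over $K$ if and only if their differentials are linearly independent. If $x\notin K$ and $f$ is algebraic over $K(x)$, we write $f_x=\dd f/\dd x$. For $f\in K(v)$ we have $f'=\delta f+f_v/G$, where $\delta$ differentiates the coefficients of $f$.

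The rule $\D(f\,\dd g)=f'\,\dd g+f\,\dd(g')$ defines an additive operator on forms (Noordman \emph{et al.}, 2022, Proposition 4.1). A form is called \emph{horizontal} if $\D$ annihilates it. A horizontal form in the span of other horizontal forms is a combination of them with constant coefficients: express it in a basis chosen among them and apply $\D$.

Two computations will be used repeatedly. First, $\delta G=-r$ by \eqref{f:r}, so $G'=-r+G_v/G$ and
\begin{equation}\label{f:D1}
\D(fG\,\dd v)=(f'-rv'f)\,G\,\dd v .
\end{equation}
Second, if $R$ is a rational function with complex coefficients, then
\begin{equation}\label{f:D2}
\D\{\dd p/p-R(f)\,\dd f\}=\dd\{p'/p-R(f)f'\}.
\end{equation}

Let $P$ be a place of a function field of one variable over $K$. Let $x\notin K$ be an element of this field, and let $\lambda\in K(x)$. If $\lambda\,\dd x$ has at most a simple pole at $P$, the \emph{exponent} of the pair $(x,\lambda)$ at $P$ is
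\[
1+\ord_P(\dd x)+\res_P(\lambda\,\dd x);
\]
otherwise the exponent is undefined. On passing to a finite extension, exponents are multiplied by the ramification index, and undefined exponents remain undefined. Since the residue of $\dd u_x/u_x$ is the order of $u_x$, two pairs $(x,\lambda)$ and $(u,\psi)$ have the same exponents whenever
\begin{equation}\label{f:change}
\lambda\,\dd x=\psi\,\dd u+\dd u_x/u_x .
\end{equation}
Henceforth $\lambda=r+G_v/G$. For finite $m$, the exponents of $(v,\lambda)$ on $K(v)$ are
\begin{equation}\label{f:table}
\begin{array}{c|ccccc}
v & 0 & -m & \infty & v_0 & \text{elsewhere}\\ \hline
\text{exponent} & -1/2 & -(m+1)/2 & (m+2)/2 & 2 & 1
\end{array}
\end{equation}
For $m=\infty$, the points $-m$ and $\infty$ are read as the single point $\infty$. The exponent is undefined there, and the other entries are unchanged.

\subsection{First integrals and linear equations}

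The following proposition is where the assumption on $m$ enters.

\begin{proposition}\label{p:exact}
The function $v_m$ is transcendental over $\C(a)$, and no $y\in\overline{K(v)}$ satisfies $y_v+ry=G$.
\end{proposition}

\Proof We first show that $y_v+ry=1$ has no solution algebraic over $\Bbbk(v)$, where $\Bbbk$ is $\C$ or $K$. If it had one, the mean of its conjugates would be a solution $y\in\Bbbk(v)$. The finite poles of $r$ are simple, with negative residues, so a finite pole of $y$ would produce a pole of $y_v+ry$. Thus $y$ is a non-zero polynomial. It vanishes at the pole $v=0$ of $r$, so its degree $j$ is at least one. The equation reads
\[
2v(1+\varepsilon v)\,y_v-\{1+(1+2\varepsilon)v\}\,y=2v(1+\varepsilon v).
\]
If $\varepsilon=0$, the two sides have degrees $j+1$ and $1$, which is impossible. If $\varepsilon>0$, then $y$ also vanishes at $-m$, so $j\ge2$. The coefficient of $v^{j+1}$ then gives $2\varepsilon j=1+2\varepsilon$, that is $m=2j-2$, which has been excluded.

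If $v_m$ were algebraic, its inverse $A_m(\sqrt v)$ would be algebraic too. But $2\{A_m(\sqrt v)-\varepsilon v\}$ solves $y_v+ry=1$. Similarly, if $y_v+ry=G$, then $2(y+a-\varepsilon v)$ solves that equation, by \eqref{f:r}. \QED

The passage from (i) to (ii) below follows a scheme familiar from work on the Painlev\'e equations; see Umemura (1990).

\begin{proposition}\label{p:linear}
The following facts hold.
\begin{itemize}
\item[(i)] Every constant of $\overline{K(v)}$ belongs to $K$.
\item[(ii)] If $f$, in a differential extension of $K(v)$, solves a non-trivial homogeneous linear differential equation over $K$, then $v$ is transcendental over $K(f,f',f'',\ldots)$.
\end{itemize}
\end{proposition}

\Proof $(i)$ Let $C$ and $E$ be the fields of constants of $K$ and $K(v)$; the field $C$ is algebraically closed. The minimal polynomial of a constant has constant coefficients, so it is enough to prove $E=C$. Suppose not. The fields $E$ and $K$ are linearly disjoint over $C$ (Kolchin, 1973, Chapter II, Section 1), and $KE$ is a rational function field over $K$ by L\"uroth's theorem. Hence $E$ is a function field of genus zero over $C$, that is, $E=C(u)$. We regard $u$ as a rational map of the $v$-line.

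As $v'$ has a simple pole at $v_0$, any $g\in K(v)^*$ with a zero or a pole at $v_0$ is such that $g'/g$ has a double pole there. Applying this to $g=u-c$ with $c\in C$ gives
\begin{equation}\label{f:uv0}
u(v_0)\notin C\cup\{\infty\}.
\end{equation}
In particular $\delta u$ is finite at $v_0$. Since $u_v=-G\,\delta u$, the map $u$ is ramified at $v_0$.

The form $\dd u$ is horizontal, so by \eqref{f:D1} the function $p=u_v/G$ satisfies $p'/p=rv'$. By \eqref{f:D2}, the form $\dd p/p-r\,\dd v$ is horizontal too, and therefore equals $-\psi\,\dd u$ for some $\psi\in E=C(u)$. This says that
\begin{equation}\label{f:psi}
\lambda\,\dd v=\psi\,\dd u+\dd u_v/u_v .
\end{equation}
Let $\gamma$ denote the exponent of $(u,\psi)$ on the $u$-line, and $e_P$ the ramification index of $u$ at a point $P$. By \eqref{f:change}, the entry of \eqref{f:table} at $P$ is $e_P\,\gamma(u(P))$.

The points $0$ and $-m$ are the only ones whose exponent is not a positive number, so they make up a union of fibres of $u$. If they were two fibres, both would be totally ramified, and the Riemann--Hurwitz formula would leave no ramification for $v_0$. They thus form one fibre, and $m$ is finite. The image of this fibre has $\gamma\ne1$, so it lies in $C\cup\{\infty\}$. We may choose the generator $u$ of $E$ so that it is $\infty$. With $e=e_0$, we then have
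\[
\gamma(\infty)=-\frac1{2e},\qquad e_{-m}=(m+1)e,\qquad \deg u=(m+2)e .
\]

Let $c$ be a finite pole of $\psi$. It is simple, it lies in $C$, and its residue is $\gamma(c)-1\neq0$. Its fibre contains neither $0$ nor $-m$, and by \eqref{f:uv0} it does not contain $v_0$. If the fibre contains a finite point $P$, then $\gamma(c)=1/e_P$. Otherwise the fibre is $\{\infty\}$, and $\gamma(c)=(m+2)/(2\deg u)=1/(2e)$. In both cases the residue is at most $-1/2$. By the residue theorem, the finite residues add up to $-1-\gamma(\infty)=1/(2e)-1$, which lies in $(-1,0)$. There is therefore exactly one finite pole, and
\[
\psi=\frac{1/(2e)-1}{u-c}.
\]
Now \eqref{f:psi} shows that $y=2e(u-c)G/u_v$ satisfies $y_v+ry=G$, contrary to Proposition~\ref{p:exact}.

$(ii)$ Write the equation as $\mathbf f'=W\mathbf f$, where $\mathbf f=(f,\ldots,f^{(j-1)})\T$ and $W$ has entries in $K$. Adjoin a $j\times j$ matrix $X$ of new indeterminates, and extend the derivation by $X'=WX$. Then $v$ is transcendental over $K(X)$, and the entries $c_1,\ldots,c_j$ of $X^{-1}\mathbf f$ are constants. If $v$ were algebraic over $K(\mathbf f)$, there would be a least $i\geq1$ such that $v$ is algebraic over $K(X,c_1,\ldots,c_i)$. Let $\hat K$ be the algebraic closure of $K(X,c_1,\ldots,c_{i-1})$. Then $v$ is transcendental over $\hat K$, while $c_i$ is algebraic over $\hat K(v)$ and does not belong to $\hat K$. This contradicts $(i)$ applied to $\hat K$. \QED

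\subsection{The form attached to the mode}\label{s:form}

We now also assume that $K$ and $v$ lie in an algebraically closed differential field $\U$ whose field of constants is $\C$, and that $\U$ contains an element $\rho\ne0$ with $\rho'/\rho=rv'$. By \eqref{f:D1} and \eqref{f:D2}, the forms
\[
\theta=\rho\,G\,\dd v,\qquad \tau=\dd\rho/\rho-r\,\dd v
\]
are horizontal. Their exterior derivatives are
\begin{equation}\label{f:dtheta}
\dd\theta=\tau\wedge\theta,\qquad \dd\tau=0 .
\end{equation}
If $m$ is rational, then for a suitable positive integer $j$
\begin{equation}\label{f:rho}
\rho^{2j}\,v^{j}\,(1+\varepsilon v)^{j(m+1)}\in\C^*,
\end{equation}
so that $\tau=0$ and $\dd\theta=0$. The value $m=\infty$ does not count as rational.

\begin{proposition}\label{p:irrational}
The following facts hold.
\begin{itemize}
\item[(i)] Let $R$ be a rational function with complex coefficients, and let $\Bbbk\supset\C$ be a subfield of $\U$. Suppose that $f\in\U$ is transcendental over $\Bbbk$, and that $\dd p/p=R(f)\,\dd f$ holds for some $p\in\U^*$, with differentials taken over $\Bbbk$. Then a positive integer multiple of $R$ is the logarithmic derivative of a rational function with complex coefficients.
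\item[(ii)] If $m$ is not rational, then $\rho\notin\overline{K(v)}$ and $\dd\theta\ne0$.
\end{itemize}
\end{proposition}

\Proof $(i)$ The element $p$ is algebraic over $\Bbbk(f)$, say of degree $j$, and its norm has logarithmic derivative $jR(f)$ with respect to $f$. Hence $jR$ vanishes at infinity and has only simple poles, with integer residues.

$(ii)$ The function $r$ has an irrational residue if $m$ is irrational, and it does not vanish at infinity if $m=\infty$. So $\tau\ne0$, by $(i)$. If $\rho$ were algebraic over $K(v)$, the horizontal forms $\tau$ and $\theta$ would be proportional, and so $\rho_v/\rho-r=c\rho G$ with $c\in\C^*$. Then $y=-1/(c\rho)$ would satisfy $y_v+ry=G$, contrary to Proposition~\ref{p:exact}. Finally, $\dd\theta=G\,\dd\rho\wedge\dd v\ne0$. \QED

The rational case needs some more terminology. A \emph{differential function field} is a function field of one variable over $K$ which is contained in $\U$ and closed under the derivation. Let $P$ be a place of such a field, with local parameter $s$. For every element $g$,
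\begin{equation}\label{f:local}
g'=\delta_sg+g_s\,s',
\end{equation}
where $\delta_s$ differentiates the coefficients of the Laurent series in $s$. Indeed, both sides are derivations, and they agree on $K(s)$.

Call $P$ \emph{regular} if its valuation ring is closed under the derivation, that is, if $s'$ is finite at $P$. Call it \emph{invariant} if its maximal ideal is closed under the derivation, that is, if $s'$ vanishes at $P$. If $g\neq0$ has a zero or a pole at $P$, then \eqref{f:local} shows that $P$ is invariant exactly when $g'/g$ is finite at $P$. Consequently, in a finite extension, a place is invariant if and only if the place below it is invariant. Also, the place below a regular place is regular.

Let $m$ be rational, and put $M=K(v,\rho)$. By \eqref{f:rho}, the extension $M/K(v)$ is unramified outside $0$, $-m$ and $\infty$, and $\rho$ takes distinct values at the places above $v_0$. Equation \eqref{f:ode} gives the first of the following two properties. The second comes from \eqref{f:table}, because $\lambda\,\dd v=\dd(\rho G)/(\rho G)$.
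\begin{itemize}
\item[(a)] The places of $M$ above $0$, $-m$ and $\infty$ are invariant. Those above $v_0$ are not regular, and all the others are regular.
\item[(b)] The exponent of $(v,\lambda)$ at a place $P$ of $M$ is $1+\ord_P\theta$. The zeros of $\theta$ are the places above $\infty$ and above $v_0$.
\end{itemize}

We shall use Theorem 3.1 of Noordman \emph{et al.} (2022), in the following version. Let two function fields of one variable over an algebraically closed field of characteristic zero lie in a common finite extension. If a non-zero form of one coincides there with a form of the other, then the intersection of the two fields is larger than the base field.

\begin{proposition}\label{p:minimal}
Let $m$ be rational, and let $L$ be a differential function field such that $\theta=g_1\,\dd g_2$ for some $g_1,g_2\in L$. Then $M\subset L$.
\end{proposition}

\Proof Since $\dd v$ and $\dd g_2$ are proportional, $LM$ is finite over $L$ and over $M$. By the theorem just quoted, $L_0=L\cap M$ is larger than $K$, so it is a differential function field. For any $x\in L_0\setminus K$, the ratio $\theta/\dd x$ lies in both $L$ and $M$, and hence in $L_0$.

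Suppose that all places of $L_0$ are regular. By (a), one of them is invariant; call it $Q$. Consider the finite-dimensional $K$-space of elements of $L_0$ having no pole except one of order at most $j$ at $Q$. By \eqref{f:local}, this space is closed under the derivation. For large $j$ it contains some $g\notin K$, by the Riemann--Roch theorem. Then $g$ solves a linear differential equation over $K$, and $v$ is algebraic over $K(g)$. This contradicts Proposition~\ref{p:linear}$(ii)$.

Hence $L_0$ has a place $Q$ which is not regular. Let $x\in L_0$ be a local parameter at $Q$, and let $P$ be any place of $M$ above $Q$. Then $P$ is not regular, so it lies above $v_0$, and $s=v-v_0$ is a local parameter at $P$. By \eqref{f:local},
\[
x'=\delta_sx+x_v\,(1/G-v_0').
\]
The left-hand side has a pole at $P$, while the pole of $1/G$ is simple. Thus $x_v(P)\ne0$, and $P$ is unramified over $Q$. The same formula shows that the function
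\[
x'\,\theta/\dd x=\rho\,G\,x'/x_v
\]
takes the value $\rho(P)$ at $P$. As this function belongs to $L_0$, the value $\rho(P)$ is determined by $Q$. There is therefore only one place above $Q$, and it is unramified. It follows that $M=L_0$. \QED

\section{The mode of the skew-normal and of the remaining skew $t$ distributions}\label{s:main}

Proposition~\ref{p:linear} deals with steps of type (Lin). The next two propositions, in which the assumptions of Section~\ref{s:form} remain in force, deal with (Inv) and (Mod$_n$).

\begin{proposition}\label{p:quantile}
Let $R$ be a rational function with complex coefficients. Suppose that $f\in\U\setminus K$, $p\in\U^*$ and $g\in K$ satisfy $pf'=g'$ and $p'/p=R(f)f'$. Then $v$ is transcendental over the differential field $L=K(f,p)$.
\end{proposition}

\Proof Note that $f'\ne0$, and so $g'\ne0$. Put
\[
\eta_1=\dd p/p-R(f)\,\dd f,\qquad \eta_0=p\,\dd f+g\,\eta_1 .
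\]
The form $\eta_1$ is horizontal by \eqref{f:D2}. So is $\eta_0$, because
\[
\D(p\,\dd f)=R(f)g'\,\dd f+p\,\dd(g'/p)=-g'\eta_1 .
\]
These two forms have the same span as $\dd f$ and $\dd p$, and they satisfy $\dd\eta_1=0$ and $\dd\eta_0=\eta_1\wedge\eta_0$. Suppose that $v$ is algebraic over $L$. Then
\begin{equation}\label{f:comb}
\theta=c_0\eta_0+c_1\eta_1,\qquad c_0,c_1\in\C .
\end{equation}

Assume first that $f$ and $p$ are algebraically independent over $K$. From \eqref{f:comb} we get $\dd\theta=\eta_1\wedge\theta$. Comparison with \eqref{f:dtheta} shows that $\eta_1-\tau$ is a multiple of $\dd v$. Taking differentials over $K(v)$ instead of $K$, we obtain
\[
\frac{\dd(p/\rho)}{p/\rho}=R(f)\,\dd f .
\]
No positive integer multiple $jR$ is the logarithmic derivative of a complex rational function $S$, since $p^j/S(f)$ would then be constant. By Proposition~\ref{p:irrational}$(i)$, $f$ belongs to the differential field $\overline{K(v)}$. So does $p=g'/f'$, and this contradicts the algebraic independence of $f$ and $p$.

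Therefore $L$ is a differential function field, contained in $\overline{K(v)}$. By \eqref{f:comb}, the element $\rho=\theta/(G\,\dd v)$ is algebraic over $K(v)$. Proposition~\ref{p:irrational}$(ii)$ shows that $m$ is rational, and Proposition~\ref{p:minimal} then gives $M\subset L$. The forms $\eta_0$ and $\eta_1$ are now constant multiples of $\theta$. Since $p\,\dd f=\eta_0-g\eta_1\neq0$, we have
\begin{equation}\label{f:kappa}
p\,\dd f=\kappa_0\theta,\qquad \eta_1=\kappa_1\,p\,\dd f,\qquad \kappa_0\in K^*,\quad \kappa_1\in K .
\end{equation}
Let $P$ be a place of $L$ at which $v=\infty$. By (a) and (b), $P$ is invariant and $p\,\dd f$ vanishes at $P$. We show that these two properties are incompatible.

Suppose that $f(P)\in\C\cup\{\infty\}$, and let $h$ be $f-f(P)$ or $1/f$ accordingly. Then
\[
p\,\dd f=g'\,\frac{\dd f}{f'}=g'\,\frac{\dd h/h}{h'/h}.
\]
Here $\dd h/h$ has a pole at $P$, and $h'/h$ is finite because $P$ is invariant. So $p\,\dd f$ has a pole at $P$, a contradiction.

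Suppose instead that $f(P)\in K\setminus\C$. Then $f(P)$ is not a pole of $R$, so $R(f)$ is a power series in $s=f-f(P)$. By \eqref{f:kappa}, the element $y=1/p$ satisfies
\[
y_s=-R(f)\,y-\kappa_1 .
\]
Expand $y$ at $P$ as a Puiseux series in $s$. If some power $s^\beta$ occurred with $\beta$ not a non-negative integer, the least such $\beta$ would give a term in $s^{\beta-1}$ on the left and none on the right. Thus $y$ is a power series in $s$. Since $L=K(s,y)$, it follows that $s$ is a local parameter at $P$. Then $p\,\dd f=\dd s/y$ does not vanish at $P$, again a contradiction. \QED

In the next statement, a tilde indicates that $(m,a,v)$ is replaced by $(n,g,f)$.

\begin{proposition}\label{p:other}
Let $n\in(1,\infty]$ be different from $m$ and not an even integer. Suppose that $g\in K\setminus\C$, $f\in\U\setminus K$ and $\tilde\rho\in\U^*$ satisfy $f'=g'/\tilde G$ and $\tilde\rho'/\tilde\rho=\tilde rf'$. Then $v$ is transcendental over $K(f)$.
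\end{proposition}

\Proof After the derivation is divided by $g'$, all of Section~\ref{s:ode} applies to $(n,g,f)$. This division does not change the constants, the horizontal forms, the differential function fields or their invariant places.

Suppose that $v$ is algebraic over $K(f)$. The horizontal forms $\theta$ and $\tilde\theta$ are then proportional, so $\tilde\theta=c\,\theta$ with $c\in\C^*$. Since $\dd\theta=0$ exactly when $m$ is rational, and likewise for $n$, either both indices are rational or neither is.

If both are rational, two applications of Proposition~\ref{p:minimal} give $M=\tilde M$. Add up $1+\ord_P\theta$ over the invariant zeros of $\theta$, and separately over its other zeros. By (a), (b) and \eqref{f:table}, the two sums are $[M:K(v)](m+2)/2$ and $2[M:K(v)]$. Their ratio is $(m+2)/4$. The same computation with $\tilde\theta$ gives $(n+2)/4$, so $m=n$, a contradiction.

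If neither is rational, \eqref{f:dtheta} gives $(\tilde\tau-\tau)\wedge\theta=0$. The horizontal form $\tilde\tau-\tau$ is thus a constant multiple of $\theta$. It is closed and $\theta$ is not, so $\tilde\tau=\tau$. Taking logarithmic differentials in $\tilde\rho\,\tilde G f_v=c\rho G$ now yields
\[
\lambda\,\dd v=\tilde\lambda\,\dd f+\dd f_v/f_v .
\]
By \eqref{f:change}, the pairs $(v,\lambda)$ and $(f,\tilde\lambda)$ have the same exponents on $K(v,f)$. Undefined exponents occur if and only if the index is infinite. Since $m\neq n$, both indices must therefore be finite, and so irrational. By \eqref{f:table}, the sum of the negative irrational exponents divided by the sum of the negative rational ones is $m+1$. It is also $n+1$, a contradiction. \QED

The main result can now be proved.

\begin{proposition}\label{p:main}
Let $m\in(1,\infty]$ not be an even integer. Then $v_m$ is not expressible by steps of types \textup{(Lin)}, \textup{(Inv)} and \textup{(Mod$_n$)}, where $n$ may take any values in $(1,\infty]$ other than $m$. The same holds for the position $y_0$ of the mode of the skew-normal distribution, with $m=\infty$, and of the skew $t$ distribution, with $m=\nu+d$.
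\end{proposition}

\Proof Suppose that a continuation $v$ of $v_m$ lies in the last field of such a chain. Shrink the disc so that it carries a non-zero solution $\rho$ of $\rho'/\rho=rv'$, and the corresponding function $\tilde\rho$ for each step (Mod$_n$) with non-constant argument. Let $\U$ be the algebraic closure of the field of meromorphic functions on the disc. Its field of constants is $\C$.

We show by induction that $v$ is transcendental over every $K_j$, which is a contradiction. For $j=0$ this is Proposition~\ref{p:exact}. Assume it for $K_j$, let $K$ be the algebraic closure of $K_j$ in $\U$, and let $f$ be the function adjoined next. If $f\in K$ there is nothing to prove, so suppose $f\notin K$. For a step (Lin), apply Proposition~\ref{p:linear}$(ii)$. For a step (Inv), apply Proposition~\ref{p:quantile} with $g=F(f)$, $p=F'(f)$ and $R=F''/F'$. For a step (Mod$_n$), the condition $f\notin K$ implies that $g$ is not constant and, by Proposition~\ref{p:poly}, that $n$ is not an even integer. Proposition~\ref{p:other} then applies. The statement about $y_0$ follows from \eqref{f:y0}. \QED

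Propositions~\ref{p:poly}, \ref{p:galois} and \ref{p:main} together give the classification stated in the Introduction. Some restriction on $F$ in step (Inv) is unavoidable, since the choice $F=A_m$ would give the mode at once.

Proposition~\ref{p:main} also limits the sense in which the skewed component of the canonical form summarizes the whole distribution. In the skew-normal case, $y_0$ is the mode of that component in every dimension. In the skew $t$ case, that component is a scalar skew $t$ variate with $\nu$ degrees of freedom, whose mode function has index $\nu+1$. If $d\ge2$ and $\nu+d$ is not an even integer, no formula of the kind considered here recovers the joint mode from this marginal mode function. Likewise, although an elementary recurrence links $T_m$ to $T_{m+2}$, no such formula gives $v_{m+2}$ in terms of $v_m$ when $m$ is finite and not an even integer. Since (Lin) includes algebraic extensions, the functions $v_m$ with $m$ not an even integer are algebraically independent over $\C(a)$.

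Finally, let $H(a)$ be the maximum value of the density of the canonical form. The gradient of the density vanishes at the mode, so differentiation with respect to $a$ and use of \eqref{f:A} give
\[
\frac{H'}{H}=\frac{w\,t_m(w)}{2a\,T_m(w)}=\frac{v_m}{2a(a-\varepsilon v_m)} .
\]
Thus $v_m$ is a rational function of $a$ and $H'/H$, and the impossibility statements of Propositions~\ref{p:galois} and~\ref{p:main} hold for the height of the mode as well as for its position.

\subsection*{References}

\biblioitem Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} \textbf{93}, 252--268.

\biblioitem Azzalini, A. \& Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. Roy. Statist. Soc., B} \textbf{65}, 367--389.

\biblioitem Azzalini, A., with the collaboration of Capitanio, A. (2014). \emph{The Skew-Normal and Related Families}. Cambridge University Press.

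\biblioitem Azzalini, A. \& Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika} \textbf{83}, 715--726.

\biblioitem Behboodian, J., Jamalizadeh, A. \& Balakrishnan, N. (2006). A new class of skew-Cauchy distributions. \emph{Statist. Probab. Lett.} \textbf{76}, 1488--1493.

\biblioitem Branco, M.~D. \& Dey, D.~K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} \textbf{79}, 99--113.

\biblioitem Bronstein, M., Corless, R.~M., Davenport, J.~H. \& Jeffrey, D.~J. (2008). Algebraic properties of the Lambert $W$ function from a result of Rosenlicht and of Liouville. \emph{Integral Transforms Spec. Funct.} \textbf{19}, 709--712.

\biblioitem Capitanio, A. (2012). On the canonical form of scale mixtures of skew-normal distributions. arXiv:1207.0797. Published in \emph{Statistica} \textbf{80} (2020), no.~2. Numbering refers to the arXiv version.

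\biblioitem Gaunt, R.~E. \& Merkle, M. (2021). On bounds for the mode and median of the generalized hyperbolic and related distributions. \emph{J. Math. Anal. Appl.} \textbf{493}, 124508.

\biblioitem Gerhold, S. (2013). Can there be an explicit formula for implied volatility? \emph{Appl. Math. E-Notes} \textbf{13}, 17--24.

\biblioitem Hrushovski, E. \& Itai, M. (2003). On model complete differential fields. \emph{Trans. Amer. Math. Soc.} \textbf{355}, 4267--4296.

\biblioitem Kanel-Belov, A., Malistov, A. \& Zaytsev, R. (2019). Solvability of equations in elementary functions. arXiv:1911.10409.

\biblioitem Kolchin, E.~R. (1973). \emph{Differential Algebra and Algebraic Groups}. Academic Press.

\biblioitem Noordman, M.~P., van der Put, M. \& Top, J. (2022). Autonomous first order differential equations. \emph{Trans. Amer. Math. Soc.} \textbf{375}, 1653--1670. Numbering refers to arXiv:1904.08152.

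\biblioitem Rosenlicht, M. (1969). On the explicit solvability of certain transcendental equations. \emph{Publ. Math. IH\'ES} \textbf{36}, 15--22.

\biblioitem Rosenlicht, M. (1974). The nonminimality of the differential closure. \emph{Pacific J. Math.} \textbf{52}, 529--537.

\biblioitem Serre, J.-P. (1992). \emph{Topics in Galois Theory}. Jones and Bartlett.

\biblioitem Shaw, W.~T. (2006). Sampling Student's $T$ distribution: use of the inverse cumulative distribution function. \emph{J. Comput. Finance} \textbf{9}(4), 37--73.

\biblioitem Umemura, H. (1990). Second proof of the irreducibility of the first differential equation of Painlev\'e. \emph{Nagoya Math. J.} \textbf{117}, 125--171.

\end{document}
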